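# Limits of Doubly Robust Policy Evaluation under Unknown Adaptive Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline evaluation of a deterministic policy in contextual bandits when the exploration policy is unknown and may depend on the history. Dudík, Erhan, Langford and Li bound the bias of the doubly robust estimator in this setting by $\delta_\varrho\delta_\Delta$, the product of the errors of its two models. For independent data, higher-order estimators improve on this product. We show that adaptive exploration limits the improvement, even when the context distribution is known.

For uniform discrete contexts and constant models, in the regime where the most frequent contexts appear $m$ times, we compute the limiting minimax error exactly. It is of order $\delta_\varrho^m\delta_\Delta$ under nonadaptive exploration, but of order $\delta_\varrho\delta_\Delta$ under adaptive exploration. We then consider $d$-dimensional contexts with a known density bounded above and below, $\beta$-Hölder mean rewards, and exploration probabilities bounded below and lying in a Besov ball $B^\alpha_{p,\infty}$. If $d/\alpha<p<\infty$ and $\alpha+\beta<d/2$, the minimax error under adaptive exploration is $\Theta(n^{-(\alpha+\beta)/d})$, polynomially larger than under nonadaptive exploration. The adaptive exponent is unchanged when $p=\infty$ or the density is unknown.

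## 1. Introduction

A contextual bandit log records a sequence of contexts, the action taken in each, and the reward of that action. Policy evaluation asks for the average reward that a new policy would obtain. The system that produced the log often reacts to its own past. For example, an advertising system may become more likely to show an ad each time a user returns without having seen it, and less likely once it has been shown. Its action probabilities may then be known only approximately.

Dudík et al. (2014) analyze the *doubly robust* (DR) estimator under such exploration. Their Theorem 3.9 bounds its error by a sampling term plus $\delta_\varrho\delta_\Delta$, where $\delta_\varrho$ is the relative error of the exploration model and $\delta_\Delta$ is the error of the reward model. The bound is the same whether or not exploration depends on the history, and they regard this setting as a small extension of the usual observational study.

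In observational studies, the product can be beaten. Higher-order estimators use groups of nearby contexts to estimate and remove the bias of DR. It is natural to expect that they too extend to adaptive logs. We show that their guarantees do not, and we determine what can be achieved instead.

Our lower bounds come from one construction. It gives two priors on environments, with different expected policy values, under which the log has *exactly* the same distribution as long as contexts do not cluster too much. Its exploration policies never look at observed rewards. In the discrete case, they behave like the advertising system above.

In Section 2, we describe earlier work. In Section 3, we study uniform discrete contexts with constant models, where the modeled probability of the target action is $1/M$. When the most frequent contexts appear $m$ times, the limiting minimax errors are

$$
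\underbrace{\frac{\delta_\varrho\delta_\Delta\,q^{m-1}}{1+\delta_\varrho(1-q^{m-1})}}_{\text{adaptive}}
\qquad\text{and}\qquad
\underbrace{\frac{\delta_\Delta}{T_m(1/\delta_\varrho)}}_{\text{nonadaptive}},
$$

where $q=1-(1-\delta_\varrho)/M$ and $T_m$ is the Chebyshev polynomial. We also find a regime where DR is asymptotically minimax, including its constant, although a consistent estimator exists under nonadaptive exploration.

In Section 4, we study smooth models with $\alpha+\beta<d/2$ and a known context density. We show that adaptivity changes the exponent of the minimax rate, and we give a single-pass estimator that attains the adaptive exponent without knowing the smoothness.

## 2. Prior Work

### 2.1 Optimality of Doubly Robust Estimation

Higher-order influence functions are due to Robins et al. (2008). For IID data and Hölder models with $\gamma=(\alpha+\beta)/d<1/2$, Robins et al. (2009) prove the lower bound $n^{-2\gamma/(1+2\gamma)}$. Robins et al. (2017) attain it under a smoothness condition on the density of contexts with observed rewards. Since IID exploration is a special case of ours, this was also the best lower bound we know of for our problem. We raise it to $n^{-\gamma-o(1)}$. At $\gamma=1/4$, for example, the exponent changes from $1/3$ to $1/4$.

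Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that first-order estimators such as DR are optimal up to constants when no structure is assumed. Their hard instances vary on very fine partitions, which corresponds to our case $m=1$. We study problems with enough structure to beat DR on IID data. Like these authors, we use priors that couple rewards to action probabilities, an idea going back to Robins and Ritov (1997).

Our nonadaptive bounds serve as a comparison and use established tools: higher-order $U$-statistics, Chebyshev approximation and moment matching (Wu and Yang, 2019; Ma et al., 2021; Zeng et al., 2024).

### 2.2 Adaptively Collected Data

Zhan et al. (2021) and Lee and Ma (2024) study evaluation from adaptive logs with known probabilities. Kato, Yasui and McAlinn (2020) allow unknown probabilities that converge and can be estimated. Lower bounds exploiting history dependence are known for regression with adaptively chosen covariates (Lattimore, 2023) and for environments with hidden states (Jajoo, 2026). In our setting, contexts are IID and fully observed, and the target action always has probability bounded below.

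Our estimator for smooth models chooses weights sequentially to reduce an imbalance. This idea appears in the decorrelation method of Deshpande et al. (2018), and the update is a Kaczmarz step (Strohmer and Vershynin, 2009). We add a schedule of scales and a bias analysis that matches our lower bound.

## 3. Evaluation with Discrete Contexts

### 3.1 Problem Definition

In round $k=1,\ldots,n$, a context $x_k\sim D$ is drawn independently of the history $z_{k-1}$. We write $a_k=1$ if the logged action agrees with the deterministic target policy, and $a_k=0$ otherwise. Let
$$\mu_k(x)=\mathbf P[a_k=1\mid x_k=x,\,z_{k-1}].$$
If $a_k=1$, the reward $r_k\in[0,1]$ is drawn from a fixed distribution given $x_k$, with mean $r^*(x_k)$. Our estimators ignore the other rewards, and our lower bounds set them to zero. The goal is to estimate $V=\int r^*\,dD$.

Exploration is *nonadaptive* if every $\mu_k$ is a fixed function, which may still vary with $k$. For a given model, let $R_n^{\rm ad}=\inf_{\hat V}\sup\mathbf E|\hat V-V|$, where the supremum is over all reward distributions and exploration policies in the model. Let $R_n^{\rm na}$ be the same quantity restricted to nonadaptive policies. Unless stated otherwise, the estimator knows $D$.

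We write $\mathbf E_k$ for expectation given the past before round $k$. The inner product and norm of $L_2(D)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

In the *discrete model*, $D$ is uniform on $S\ge2$ contexts. The reward model is $\hat r\equiv1/2$ and the exploration model is $\hat\mu\equiv1/M$, with $M\ge2$. For given $\delta_\Delta\in(0,1/2]$ and $\delta_\varrho\in(0,1)$, we assume
$$|r^*(x)-\tfrac12|\le\delta_\Delta,\qquad \mu_-\le\mu_k(x)\le\mu_+,\qquad\text{where }\mu_\pm=(1\pm\delta_\varrho)/M.$$
These conditions imply Assumption 3.6 of Dudík et al. (2014).

### 3.2 Existing Approaches

Put $g=r^*-1/2$. The DR estimator averages the terms $\frac12+Ma_k(r_k-\frac12)$. Each has conditional bias $\langle M\mu_k-1,g\rangle$ and conditional variance at most $M$. Hence
$$\mathbf E|\hat V_{\rm DR}-V|\le\delta_\varrho\delta_\Delta+\sqrt{M/n}.\tag{3.1}$$

We define higher-order statistics in enough generality for Section 4. Let $P$ be an orthogonal projection in $L_2(D)$ with kernel $K$, and let $\hat\mu\ge1/M$ be a fixed function. Let $U_j$ be the average, over tuples of distinct rounds $(k_0,\ldots,k_j)$, of
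$$\frac{a_{k_0}(r_{k_0}-1/2)}{\hat\mu(x_{k_0})}\prod_{i=1}^jK(x_{k_{i-1}},x_{k_i})\Big(1-\frac{a_{k_i}}{\hat\mu(x_{k_i})}\Big).$$
In operator products, functions act by multiplication. Proofs omitted from this section are in Appendix A.

**Lemma 3.1.** *Suppose the contexts are partitioned into $S$ cells of mass at most $C_0/S$, that $K$ vanishes between different cells, and that $|K|\le C_0S$. Let exploration be nonadaptive with $\mu_k/\hat\mu\le C_0$, and put $e=1-n^{-1}\sum_k\mu_k/\hat\mu$. If $j<n\le MS$, then*
$$\mathbf E\big|U_j-\langle(1-e)g,(Pe)^j1\rangle\big|\le C S^{-1/2}(MS/n)^{(j+1)/2},$$
*where $C$ depends only on $j$ and $C_0$.*

In the discrete model with $P=I$, the statistic $U_j$ estimates $\langle g,e^j-e^{j+1}\rangle$. Summing over $j<m$ therefore leaves a bias of order $\delta_\varrho^m\delta_\Delta$.

### 3.3 Exploration That Hides the Policy Value

The following construction works for any $D$. Partition the contexts into cells $Q_1,\ldots,Q_S$. Fix a function $\psi$ with values in $[0,1]$, and numbers $b\in(0,1/2]$ and $\varepsilon\in(0,1)$. For $\sigma\in\{-1,1\}^S$, let rewards be Bernoulli with mean
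$$r_\sigma^*(x)=\tfrac12+b\sigma_c\psi(x),\qquad x\in Q_c.$$

A *scheme* chooses, before each round, a baseline $\mu_k^0(x)\in(0,1)$ and a gate $\chi_k(x)\in[0,1]$. These may depend on past contexts and actions, but not on $\sigma$. Each cell has a counter $u_c$, initially $\varepsilon$. When $x_k\in Q_c$, the counter is updated by
$$u_c\leftarrow u_c\Big(1-\chi_k(x_k)\,\frac{a_k-\mu_k^0(x_k)}{1-\mu_k^0(x_k)}\Big).\tag{3.2}$$

For $s\in\{-1,1\}$, let $\mathbf P_s$ be the following joint law of $\sigma$ and the log. The signs $\sigma_c$ are independent with mean $s\varepsilon$, and the exploration policy is
$$\mu_k(x)=\mu_k^0(x)\Big(1-\chi_k(x)\,\frac{s\sigma_cu_c}{1+s\sigma_cu_c}\Big),\qquad x\in Q_c.\tag{3.3}$$
The scheme is *admissible* for a model if the counters always stay below one and all these environments belong to the model.

**Lemma 3.2.** *Take an admissible scheme. Let $\mathcal E$ be an event determined by $x_1,\ldots,x_n$ on which $\chi_k(x_k)=1$ whenever $\psi(x_k)\ne0$. Then the laws of the log under $\mathbf P_1$ and $\mathbf P_{-1}$ agree on $\mathcal E$, and*
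$$R_n^{\rm ad}\ge\mathbf P[\mathcal E]\;\varepsilon b\int\psi\,dD.$$

*Proof.* Let $\mathbf P_0$ be the law with uniform signs and exploration probabilities $\mu_k^0$. Suppose $x_k\in Q_c$, and let $u_c'$ be the updated counter. Evaluating all functions at $x_k$, (3.3) gives
$$
(1+s\sigma_cu_c)\frac{\mu_k}{\mu_k^0}=1+s\sigma_cu_c(1-\chi_k),
\qquad
(1+s\sigma_cu_c)\frac{1-\mu_k}{1-\mu_k^0}=1+s\sigma_cu_c\Big(1+\frac{\chi_k\mu_k^0}{1-\mu_k^0}\Big).
$$
The right-hand sides equal $1+s\sigma_cu_c'$ for $a_k=1$ and $a_k=0$, respectively. Contexts and rewards have the same conditional laws under $\mathbf P_s$ and $\mathbf P_0$. By induction on the rounds,
$$\frac{d\mathbf P_s}{d\mathbf P_0}(\sigma,z_n)=\prod_c(1+s\sigma_cu_c),\tag{3.4}$$
where the final counters $u_c$ are functions of $z_n$.

Under $\mathbf P_0$, the signs affect the log only through rewards, so they remain independent given $z_n$. Consider a log in $\mathcal E$ and a cell $Q_c$. If some round in this cell has $a_k=1$ and $\psi(x_k)\ne0$, then $u_c=0$ by (3.2). Otherwise, $\sigma_c$ is still uniform given $z_n$. In both cases, the $c$th factor of (3.4) has conditional mean one. Thus the log has the same law on $\mathcal E$ under $\mathbf P_s$ as under $\mathbf P_0$.

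We may assume $\hat V\in[0,1]$. Since $\mathcal E$ is independent of $\sigma$,
$$
\sum_{s=\pm1}\mathbf E_{\mathbf P_s}|\hat V-V|\ge\sum_{s=\pm1}s\,\mathbf E_{\mathbf P_s}[(V-\hat V)1_{\mathcal E}]=2\,\mathbf P[\mathcal E]\,\varepsilon b\int\psi\,dD.\qquad\square
$$

The counter $u_c$ carries the difference between the two priors in cell $c$. It drops to zero as soon as a reward could reveal that difference. In exchange, it grows whenever the target action is not taken. Admissibility limits this growth, and so determines how large $\varepsilon$ can be.

### 3.4 Analysis

We return to the discrete model. Let $\mathcal E_m$ be the event that no context appears more than $m$ times, so that
$$1-\mathbf P[\mathcal E_m]\le\binom n{m+1}S^{-m}.\tag{3.5}$$
Define
$$q=1-\mu_-,\qquad \varepsilon_m=\frac{\delta_\varrho q^{m-1}}{1+\delta_\varrho(1-q^{m-1})}.$$

**Lemma 3.3.** *For all $m\ge1$, $R_n^{\rm ad}\ge\mathbf P[\mathcal E_m]\,\varepsilon_m\delta_\Delta$.*

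*Proof.* Let each context be a cell, and take $\psi\equiv1$, $b=\delta_\Delta$ and $\varepsilon=\varepsilon_m$. At a context with fewer than $m$ previous visits, set $\chi_k=1$ and $\mu_k^0=\mu_-(1+u_c)$. At other contexts, set $\chi_k=0$ and $\mu_k^0=1/M$.

While $\chi_k=1$, the update (3.2) either makes the counter zero or multiplies $1+1/u_c$ by $q$. Since
$$1+1/\varepsilon_m=q^{-(m-1)}(1+1/\delta_\varrho),$$
we have $u_c\le\delta_\varrho$ before each of the first $m$ visits. The probability (3.3) is then either $\mu_-$ or $\mu_-(1+u_c)/(1-u_c)$, and both lie in $[\mu_-,\mu_+]$. After visit $m$, the counter is frozen at a value at most $2\delta_\varrho/(1+\delta_\varrho^2)<1$, because $M\ge2$. The scheme is admissible, and Lemma 3.2 applies with $\mathcal E=\mathcal E_m$. $\square$

A matching estimator uses only one reward per context. Let $\mathcal I$ be the set of contexts appearing at least $m$ times. For $x\in\mathcal I$, find the first round $k$ with $a_k=1$ among its first $m$ visits, and put
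$$
Y_x=(1+\varepsilon_m)\cdot\begin{cases}r_k-\frac12,&\text{if this is one of the first }m-1\text{ visits},\\ (r_k-\frac12)/\mu_+,&\text{if this is visit }m,\\ 0,&\text{if there is no such round}.\end{cases}
$$
Let $\hat V_m=\frac12+|\mathcal I|^{-1}\sum_{x\in\mathcal I}Y_x$, with $\hat V_m=\frac12$ if $\mathcal I$ is empty.

**Lemma 3.4.** *Under any exploration policy in the model,*
$$\mathbf E|\hat V_m-V|\le\varepsilon_m\delta_\Delta+C\,\mathbf E[(1+|\mathcal I|)^{-1/2}],$$
*where $C$ depends only on $m$ and $M$.*

**Lemma 3.5.** *If $m\le n\le MS$, then for a constant $C$ depending only on $m$ and $\delta_\varrho$,*
$$\frac{\mathbf P[\mathcal E_m]\,\delta_\Delta}{T_m(1/\delta_\varrho)}\le R_n^{\rm na}\le\frac{\delta_\Delta}{T_m(1/\delta_\varrho)}+CS^{-1/2}(MS/n)^{m/2}.$$

These lemmas give both limits.

**Theorem 3.6.** *In the discrete model, fix $M,\delta_\varrho,\delta_\Delta$ and $m\ge1$. Let $n,S\to\infty$ with $n^m/S^{m-1}\to\infty$ and $n^{m+1}/S^m\to0$. Then*
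$$R_n^{\rm ad}\to\varepsilon_m\delta_\Delta,\qquad R_n^{\rm na}\to\frac{\delta_\Delta}{T_m(1/\delta_\varrho)}.$$

*Proof.* By (3.5), $\mathbf P[\mathcal E_m]\to1$. Since $n/S\to0$, we have $\mathbf E|\mathcal I|\sim n^m/(m!\,S^{m-1})\to\infty$. Multinomial counts are negatively associated, so the variance of $|\mathcal I|$ is at most its mean. Hence $|\mathcal I|\to\infty$ in probability. Now apply Lemmas 3.3–3.5. $\square$

For small $\delta_\varrho$, the nonadaptive limit is about $2^{1-m}\delta_\varrho^m\delta_\Delta$. Each additional visit thus gains a factor of about $\delta_\varrho/2$. Under adaptive exploration, it gains only a factor of about $1-1/M$. When $M$ is large, even this gain is negligible.

**Theorem 3.7.** *In the discrete model,*
$$\Big(1-\frac1S-\frac{6n}{MS}-\frac{2\log_2S}{M}\Big)\delta_\varrho\delta_\Delta\le R_n^{\rm ad}\le\delta_\varrho\delta_\Delta+\sqrt{\frac Mn}.$$
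*In particular, fix $\delta_\varrho,\delta_\Delta$ and let $S\to\infty$, $M/\ln S\to\infty$ and $n=\lceil MS/\ln S\rceil$. Then $R_n^{\rm ad}\to\delta_\varrho\delta_\Delta$, a limit attained by DR, while $R_n^{\rm na}\to0$.*

*Proof.* The upper bound is (3.1). For the lower bound, take $m=\lceil6n/S+2\log_2S\rceil$. Then (3.5) is at most $S\big(3n/((m+1)S)\big)^{m+1}\le S2^{-m}\le1/S$. With $y=1-q^{m-1}\le(m-1)\mu_-$, we also have
$$\frac{\varepsilon_m}{\delta_\varrho}=\frac{1-y}{1+\delta_\varrho y}\ge1-(1+\delta_\varrho)y\ge1-\frac{m-1}M.$$
Lemma 3.3 gives the lower bound. In the stated regime, Lemma 3.5 gives $\limsup R_n^{\rm na}\le\delta_\Delta/T_m(1/\delta_\varrho)$ for every fixed $m$, and this tends to zero as $m\to\infty$. $\square$

## 4. Evaluation with Smooth Models

### 4.1 Problem Definition

Let $D$ have a density on $[0,1]^d$ with values in $[1/B,B]$. For $l=\lfloor\alpha\rfloor+1$, define
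$$|f|_{\alpha,p}=\sup_{y\ne0}|y|^{-\alpha}\|\Delta_y^lf\|_{L_p},\qquad\|f\|_{\alpha,p}=\|f\|_\infty+|f|_{\alpha,p}.$$
Here $\Delta_y^l$ is the $l$th difference with step $y$, and its Lebesgue $L_p$ norm is taken where it is defined. For $p>d/\alpha$, this is a norm on the Besov space $B^\alpha_{p,\infty}$, whose elements we take to be continuous. The case $p=\infty$ is the Hölder class, in Zygmund's sense at integer $\alpha$.

In the *smooth model*, $|r^*|_{\beta,\infty}\le L$, and for every round and history,
$$\mu_k\in\mathcal M=\{f:\ 1/M\le f\le1,\ |f|_{\alpha,p}\le L\}.$$
We assume throughout that $M>1$, that $L,\alpha,\beta>0$, and that
$$d/\alpha<p\le\infty,\qquad\gamma:=(\alpha+\beta)/d<1/2.$$
Constants $c,C>0$ may depend on $d,\alpha,\beta,p,L,M,B$ and may change between lines. All statements are for sufficiently large $n$.

Let $P^{(h)}$ be the $L_2(D)$ projection onto functions that, on each dyadic cube of side $h$, are polynomials of degree at most $\lfloor d/2\rfloor$ in each variable. Its kernel is bounded by $\kappa h^{-d}$, where $\kappa=B(\lfloor d/2\rfloor+1)^{2d}$. We use three standard facts.

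- **Approximation** (DeVore and Popov, 1988). Since $p>2$, we have $\|(I-P^{(h)})f\|\le Ch^\alpha\|f\|_{\alpha,p}$. Also $\|(I-P^{(h)})r^*\|_\infty\le Ch^\beta$.
- **Products** (Bahouri, Chemin and Danchin, 2011, Chapter 2, after extension from the cube). We have $\|ff'\|_{\alpha,p}\le C(\|f\|_{\alpha,p}\|f'\|_\infty+\|f\|_\infty\|f'\|_{\alpha,p})$.
- **Embedding and entropy** (Edmunds and Triebel, 1996). The class $\mathcal M$ lies in a Hölder ball of positive order. For $0<u\le1$, it has a $u$-net in the uniform norm of size at most $\exp(Cu^{-d/\alpha})$.

Put $\omega=1-1/M$. Apply the product inequality along a balanced binary tree to the functions $(1-f_i)/\omega$, which are bounded by one. This gives
$$\Big\|\prod_{i=1}^\ell(1-f_i)\Big\|_{\alpha,p}\le C(\ell+1)^C\omega^\ell\qquad\text{for }f_1,\ldots,f_\ell\in\mathcal M.\tag{4.1}$$

Our main result for this model is the following.

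**Theorem 4.1.** *In the smooth model:*

1. *If $p<\infty$, then $c\,n^{-\gamma}\le R_n^{\rm ad}\le Cn^{-\gamma}$.*
2. *If $p=\infty$, then $n^{-\gamma}\exp(-C\sqrt{\ln n})\le R_n^{\rm ad}\le Cn^{-\gamma}$.*
3. *In both cases, $R_n^{\rm na}\le Cn^{-\gamma-c}$.*
4. *An estimator that knows $B$ but not $D$ has expected error at most $C(n/\ln n)^{-\gamma}$ under adaptive exploration.*

Part 3 allows $\mu_k$ to vary arbitrarily within $\mathcal M$ over time. The slower rate is therefore caused by dependence on the history. Part 4 shows that, under adaptive exploration, knowing $D$ does not change the exponent.

We prove parts 1 and 2 below, and parts 3 and 4 in Appendices C and D.

### 4.2 Lower Bound

We apply Lemma 3.2 to the $S=h^{-d}$ dyadic cubes of side $h$. Fix $C^\infty$ functions $\psi_0,\chi_0$ with values in $[0,1]$ and compact support in $(0,1)^d$, such that $\psi_0\not\equiv0$ and $\chi_0=1$ on the support of $\psi_0$. Let $\psi$ and $\chi$ consist of a rescaled copy of these functions in every cube.

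For $v\in\mathbb R^S$, write $|v|_p=(S^{-1}\sum_c|v_c|^p)^{1/p}$, with the maximum for $p=\infty$. If $f=v_c\chi$ on each $Q_c$, then bounding differences by values or by derivatives gives
$$\|\Delta_y^lf\|_{L_p}\le C\min\{1,(|y|/h)^l\}\,|v|_p.$$
Hence $|f|_{\alpha,p}\le Ch^{-\alpha}|v|_p$. The same argument gives $|r_\sigma^*|_{\beta,\infty}\le Cbh^{-\beta}$.

Use the constant baseline $\mu^0=(1+1/M)/2$, and put $\lambda=1/(1-\mu^0)$. Let $N_c$ count the visits to $Q_c$ so far. For a threshold $H\ge1$, set $\chi_k=\chi$ if $|(\lambda^{N_c})_c|_p\le H$ before round $k$, and $\chi_k=0$ otherwise. Take
$$\varepsilon=c_1h^\alpha/H,\qquad b=c_1h^\beta,$$
where $c_1$ is a small constant.

A visit multiplies a counter by at most $\lambda$. Thus, whenever $\chi_k=\chi$,
$$|u|_p\le c_1h^\alpha,\qquad\max_cu_c\le c_1h^{\alpha-d/p}\le c_1.$$
By (3.3), $\mu_k-\mu^0$ then equals $v_c\chi$ on $Q_c$, with $|v_c|\le2u_c$. For small $c_1$, it follows that $\mu_k\in\mathcal M$ after every history, that $|r_\sigma^*|_{\beta,\infty}\le L$, and that no counter exceeds $\lambda c_1<1$. The scheme is admissible.

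Let $\mathcal E$ be the event that the final counts satisfy $|(\lambda^{N_c})_c|_p\le H$. On this event, $\chi_k=\chi$ in every round, so Lemma 3.2 yields
$$R_n^{\rm ad}\ge c\,\mathbf P[\mathcal E]\,S^{-\gamma}/H.\tag{4.2}$$

If $p<\infty$, choose $n\le S\le2^dn$. The binomial generating function gives $\mathbf E\lambda^{pN_c}\le\exp(B\lambda^p)$. With the constant $H=(2\exp(B\lambda^p))^{1/p}$, Markov's inequality gives $\mathbf P[\mathcal E]\ge1/2$. This proves the lower bound in part 1.

If $p=\infty$, choose the smallest available $S\ge Bn\exp(\sqrt{\ln n})$, and put $m=\lceil2\sqrt{\ln n}\rceil$ and $H=\lambda^m$. Then $1-\mathbf P[\mathcal E]\le S(Bn/S)^{m+1}\le B/n$. Now (4.2) proves the lower bound in part 2. $\square$

### 4.3 An Evaluator for Adaptive Logs

Algorithm 1 maintains a function $s_k$ describing the part of the context distribution that has not yet been matched by weighted observations. It starts with cubes that receive a constant expected number of visits. Whatever remains unmatched is passed to cubes of twice the side.

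> **Algorithm 1.** Multiscale balancing.
>
> **Input:** the log, $D$, $M$, an integer $t$ and a budget $n_0\le n$.
>
> **Initialize:** Let $\tau=\lceil3dM\rceil$, and let $J$ be the largest integer with $2\tau t2^{Jd}\le n_0$. Stage $j=0,\ldots,J$ has side $h_j=2^{j-J}$ and consists of the next $\tau th_j^{-d}$ rounds. Let $N\le n_0$ be the total number of rounds. For round $k$ in stage $j$, put $\eta_k=h_j^d/t$ and $P_k=P^{(h_j)}$, with kernel $K_k$. Put $P_{N+1}=P_N$ and $s_1\equiv1$.
>
> **For** $k=1,\ldots,N$:
>
> 1. $W_k\leftarrow a_k\eta_ks_k(x_k)$
> 2. $s_{k+1}\leftarrow P_{k+1}s_k-W_kK_{k+1}(\cdot,x_k)$
>
> **Return** $\hat V=\sum_{k\le N}W_kr_k$.

For known $D$, we take $n_0=n$ and $t=\lceil2\kappa M\rceil$. To cover Appendix D as well, the analysis uses only that $n_0\ge cn$ and that, for a constant $A\ge1$,
$$\mathbf E_k[W_k\mid x_k,a_k,r_k]=a_k\eta_ks_k(x_k),\qquad\mathbf E_kW_k^2\le A\eta_k^2\|s_k\|^2,\qquad t\ge2A\kappa M.\tag{4.3}$$
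Step 1 satisfies these conditions with $A=1$.

### 4.4 Error Analysis

The step sizes in each stage sum to $\tau$. Moreover, $1/n\le h_0^d\le Ct/n$, and $\eta_k\le C2^{jd}/n$ in stage $j$. Put
$$\theta=\frac1{2M},\qquad\rho_k=\prod_{i<k}(1-\theta\eta_i),\qquad g_k=(I-P_{k+1})r^*.$$
In stage $j$, we have $\rho_k\le\exp(-\theta\tau j)\le4^{-jd}$.

**Lemma 4.2.** *For all $k\le N+1$, $\mathbf E\|s_k\|^2\le\rho_k^2\,\mathbf E\|s_1\|^2$.*

*Proof.* The ranges of the projections are nested, so $s_{k+1}=P_{k+1}(s_k-W_kK_k(\cdot,x_k))$. By (4.3), for $k$ in stage $j$,
$$\mathbf E_k\|s_{k+1}\|^2\le\|s_k\|^2-2\eta_k\langle\mu_k,s_k^2\rangle+A\kappa h_j^{-d}\eta_k^2\|s_k\|^2\le(1-\eta_k/M)\|s_k\|^2.$$
Finally, $1-\eta_k/M\le(1-\theta\eta_k)^2$. $\square$

The main difficulty is that $s_k$ is noisy and $\mu_k$ may be chosen in response to that noise. The next lemma, proved in Appendix B, bounds the effect of any smooth response.

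**Lemma 4.3.** *For every round $k$ in stage $j$,*
$$\mathbf E\sup_{f\in\mathcal M}|\langle fs_k,g_k\rangle|\le C\rho_k2^{j(d+\beta)}h_0^{\alpha+\beta}.$$

*Proof of the upper bounds in parts 1 and 2 of Theorem 4.1.* Let $Z_k=\sum_{i<k}W_ir_i+\langle s_k,r^*\rangle$. Then $Z_1=V$, and Lemma 4.2 gives $\mathbf E|Z_{N+1}-\hat V|\le C\rho_{N+1}\le Ch_0^{2d}$. The increments are
$$Z_{k+1}-Z_k=W_k\big(r_k-(P_{k+1}r^*)(x_k)\big)-\langle s_k,g_k\rangle.$$
Their martingale parts have total variance at most
$$C\sum_k\eta_k^2\rho_k^2\le\frac Cn\sum_j2^{jd}16^{-jd}\le\frac Cn.$$

Their conditional means are $\eta_k\langle\mu_ks_k,g_k\rangle-\langle s_k,g_k\rangle$. The second term vanishes except in the last round of a stage. Both $\mu_k$ and the constant $1$ lie in $\mathcal M$. By Lemma 4.3, the expected absolute conditional means therefore sum to at most
$$C(\tau+1)h_0^{\alpha+\beta}\sum_j4^{-jd}2^{j(d+\beta)}\le Ch_0^{\alpha+\beta}.$$
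Combining these bounds,
$$\mathbf E|\hat V-V|\le C\big(n^{-1/2}+(t/n)^\gamma\big).\tag{4.4}$$
Since $t$ is constant and $\gamma<1/2$, this is at most $Cn^{-\gamma}$. $\square$

## 5. Conclusions

The DR bound is the same for adaptive and nonadaptive exploration, but the best possible errors differ. In the discrete model, there are regimes where the bias of DR can be removed under nonadaptive exploration, yet cannot be reduced by any constant factor under adaptive exploration. In the smooth model with known $D$ and $\alpha+\beta<d/2$, the two problems have different minimax exponents.

These are worst-case statements: our exploration policies are tailored to the reward function. Two gaps remain in the smooth model, a factor $\exp(C\sqrt{\ln n})$ when $p=\infty$ and a factor $(\ln n)^\gamma$ when $D$ is unknown.

## Appendix A: Proofs of Lemmas 3.1, 3.4 and 3.5

*Proof of Lemma 3.1.* Put $e_k=1-\mu_k/\hat\mu$. Rounds are independent, so the summand indexed by $(k_0,\ldots,k_j)$ has mean
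$$\langle(1-e_{k_0})g,\;Pe_{k_1}\cdots Pe_{k_j}1\rangle.$$
This expression is bounded for all tuples, including those with repeated indices. Its average over all tuples is $\langle(1-e)g,(Pe)^j1\rangle$. Restricting to distinct indices changes the average by at most $C/n$.

Let $X_k=1+a_k/\hat\mu(x_k)$, so that $\mathbf E[X_k\mid x_k]\le C$ and $\mathbf E[X_k^2\mid x_k]\le CM$. A summand vanishes unless its contexts share a cell, and is otherwise at most $CS^j\prod_iX_{k_i}$ in absolute value. Two summands sharing $i\ge1$ rounds involve $2j+2-i$ contexts. Their covariance is thus at most
$$CS^{2j}S^{-(2j+1-i)}M^i=CS^{i-1}M^i.$$
Such pairs form a fraction at most $Cn^{-i}$ of all pairs, and disjoint summands are independent. The variance of $U_j$ is therefore at most $CS^{-1}\sum_{i=1}^{j+1}(MS/n)^i$, which proves the lemma. $\square$

*Proof of Lemma 3.4.* Condition on all contexts. Since they are drawn independently of the past, this leaves the sequential laws of actions and rewards unchanged. Assume $\mathcal I$ is nonempty.

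For $x\in\mathcal I$, let $a^{(1)},\ldots,a^{(m)}$ be the actions at its first $m$ visits. The weight on the centered reward in $Y_x$ is
$$G_x=(1+\varepsilon_m)(1-F_x),\qquad F_x=\Big(1-\frac{a^{(m)}}{\mu_+}\Big)\prod_{i<m}(1-a^{(i)}).$$
Call a random variable an *$x$-noise* if it is a sum of martingale differences, one at each of these visits, bounded in terms of $m$ and $M$. For example, $Y_x-G_xg(x)$ is an $x$-noise.

Replacing $a^{(m)}$ by its conditional mean changes $F_x$ by an $x$-noise. The result lies between $0$ and $(1-\mu_-/\mu_+)\prod_{i<m}(1-a^{(i)})$. In this upper bound, replace the factors $1-a^{(i)}$ one at a time, from last to first, by their conditional means, and bound each mean by $q$. We obtain $x$-noises $\xi_x,\xi_x'$ with
$$\xi_x\le F_x\le(1-\mu_-/\mu_+)q^{m-1}+\xi_x'=\frac{2\varepsilon_m}{1+\varepsilon_m}+\xi_x'.$$

Hence each of $\pm(Y_x-g(x))$ is at most $\varepsilon_m\delta_\Delta$ plus an $x$-noise. Noises of different contexts involve different rounds and are orthogonal. Therefore
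$$\mathbf E\Big|\sum_{x\in\mathcal I}(Y_x-g(x))\Big|\le|\mathcal I|\varepsilon_m\delta_\Delta+C\sqrt{|\mathcal I|}.$$
Finally, given its size, $\mathcal I$ is a uniformly random set of contexts. The average of $g$ over $\mathcal I$ thus differs from $V-\frac12$ by at most $|\mathcal I|^{-1/2}$ in expected absolute value. $\square$

*Proof of Lemma 3.5.* Define coefficients $c_j$ by
$$(1-y)\sum_{j<m}c_jy^j=1-\frac{T_m(y/\delta_\varrho)}{T_m(1/\delta_\varrho)}.$$
This is possible because the right-hand side vanishes at $y=1$. Use the estimator $\frac12+\sum_{j<m}c_jU_j$ with $P=I$. Since $|e|\le\delta_\varrho$ and $|T_m|\le1$ on $[-1,1]$, Lemma 3.1 gives the upper bound.

By Chebyshev's extremal theorem, the uniform distance on $[\mu_-,\mu_+]$ from $1$ to the span of $y,\ldots,y^m$ is $1/T_m(1/\delta_\varrho)$. By duality, there is a signed measure $\nu$ on this interval that annihilates the span, with $\int d|\nu|=1$ and $\int d\nu=1/T_m(1/\delta_\varrho)$.

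For $s=\pm1$, define a prior as follows. Independently for each context, draw a stationary probability $\mu(x)$ from $|\nu|$, and use Bernoulli rewards with mean $\frac12+s\delta_\Delta\frac{d\nu}{d|\nu|}(\mu(x))$.

Consider a context with at most $m$ visits, and a sequence of outcomes containing an action $1$. Its probability is a polynomial in $\mu(x)$, of degree at most $m$ and with no constant term, times a function of the mean reward. The difference between its averages under the two priors is a multiple of the integral of this polynomial against $\nu$, which is zero. The one remaining sequence has equal probabilities by complementation.

The laws of the log thus agree on $\mathcal E_m$, while the prior means of $V$ are $\frac12\pm\delta_\Delta/T_m(1/\delta_\varrho)$. We conclude as in Lemma 3.2. $\square$

## Appendix B: Proof of Lemma 4.3

We start with a chaining bound.

**Lemma B.1.** *Let $(c_i,x_i)$ be an adapted sequence of length at most $n$, with $\sum_i\mathbf Ec_i^2\le v^2$. Let $\mathcal G$ be a fixed class of functions bounded by one. Suppose it has uniform $u$-nets of size at most $\exp(Hu^{-d/\alpha})$ for $0<u\le1$, where $H\ge1$. Put $X(G)=\sum_i(c_iG(x_i)-\mathbf E_i[c_iG(x_i)])$. Then*
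$$\mathbf E\sup_{G\in\mathcal G}|X(G)|\le Cv\sqrt H\,n^{1/2-\alpha/d}.$$

*Proof.* Let $d_i$ be the increments of $X(G)$. The inequality $\exp(y-y^2/2)\le1+y+y^2/2$ shows that, for every real $\lambda$,
$$\mathbf E\exp\Big(\lambda X(G)-\frac{\lambda^2}2\sum_i(d_i^2+\mathbf E_id_i^2)\Big)\le1$$
(Bercu and Touati, 2008). If $\|G\|_\infty\le u$, the inner sum is at most $u^2\sum_i(2c_i^2+3\mathbf E_ic_i^2)$, which does not depend on $G$. Jensen's inequality and optimization over $\lambda$ then bound the expected maximum of $|X|$ over $k$ such functions by $uv\sqrt{10\ln(2k)}$.

Apply this to the links between nets at dyadic scales, down to a scale $u_0$ of order $n^{-\alpha/d}$. Since $\alpha<d/2$, the links contribute at most $Cv\sqrt H\,u_0^{1-d/(2\alpha)}$. The remainder contributes at most $2u_0\sum_i\mathbf E|c_i|\le2u_0v\sqrt n$. $\square$

*Proof of Lemma 4.3.* Fix a round $k$ in stage $j$, and recall that $\|g_k\|_\infty\le Ch_j^\beta$.

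**Step 1: An expansion of $s_k$.** Put $v_i=1-\mu_i$, so that $0\le v_i\le\omega$, and define
$$\xi_i=W_iK_{i+1}(\cdot,x_i)-\mathbf E_i[W_iK_{i+1}(\cdot,x_i)].$$
By (4.3), $s_{i+1}=P_{i+1}\big((1-\eta_i)s_i+\eta_iv_is_i\big)-\xi_i$. Write $\pi_{i,k}=\prod_{i<l<k}(1-\eta_l)$. Unrolling the recursion gives
$$s_k=\pi_{0,k}+\sum_{i<k}\eta_i\pi_{i,k}P_k(v_is_i)-y_k,\qquad y_k=\sum_{i<k}\pi_{i,k}P_k\xi_i.\tag{B.1}$$

Independently of the log, mark each round $i<k$ with probability $\eta_i$, independently across rounds. Let $\mathbf E'$ denote expectation over the marks. List the marked rounds as $i_1>\cdots>i_\Lambda$, and put $i_0=k$. Then $\pi_{0,k}$ is the probability of no mark, and $\eta_i\pi_{i,k}$ is the probability that $i_1=i$.

Define operators $A_0=I$ and $A_{\ell+1}=A_\ell P_{i_\ell}v_{i_{\ell+1}}$. The $L_2(D)$ operator norm of $A_\ell$ is at most $\omega^\ell$. Iterating (B.1),
$$s_k=\mathbf E'\Big[A_\Lambda1-\sum_{\ell=0}^\Lambda A_\ell y_{i_\ell}\Big].\tag{B.2}$$
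Independence of the marks also gives
$$\rho_k=\mathbf E'(1-\theta)^\Lambda\ge(1-\theta)^\ell\,\mathbf E'[\rho_{i_\ell}1_{\{\Lambda\ge\ell\}}].\tag{B.3}$$
We will use the strict inequality $\omega=1-2\theta<1-\theta$.

**Step 2: The first term of (B.2).** Let $F_\ell=v_{i_{\ell+1}}\cdots v_{i_\Lambda}$, with $F_\Lambda=1$. Since $A_{\ell+1}F_{\ell+1}=A_\ell P_{i_\ell}F_\ell$,
$$A_\Lambda1-F_0=-\sum_{\ell<\Lambda}A_\ell(I-P_{i_\ell})F_\ell.$$
By (4.1) and the approximation bound, this has norm at most $Ch_j^\alpha(\Lambda+1)^C\omega^\Lambda$. The same bound holds for $\|(I-P_{k+1})(fF_0)\|$, for every $f\in\mathcal M$. Since $g_k$ is orthogonal to the range of $P_{k+1}$, we obtain for every log
$$\mathbf E'\sup_{f\in\mathcal M}|\langle fA_\Lambda1,g_k\rangle|\le Ch_j^{\alpha+\beta}\,\mathbf E'[(\Lambda+1)^C\omega^\Lambda]\le Ch_j^{\alpha+\beta}\rho_k.\tag{B.4}$$

**Step 3: The noise terms.** Fix the marks and $\ell\le\Lambda$, and write $i=i_\ell$. Taking adjoints gives $\langle fA_\ell y_i,g_k\rangle=\langle y_i,G\rangle$ for some $G$ in the class
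$$\mathcal G=\big\{P_{i_\ell}(1-f_\ell)P_{i_{\ell-1}}\cdots(1-f_1)P_{i_0}(f_0g_k):\ f_0,\ldots,f_\ell\in\mathcal M\big\}.$$
This class does not depend on the log.

To bound its size, let $\|G\|_*$ be the largest root mean square of $G$ under $D$ conditioned on a stage-$j$ cube. Every $P_l$ with $l\le k$ is a contraction for this norm. The kernel bound and the Cauchy–Schwarz inequality give $\|P_iG\|_\infty\le C2^{jd/2}\|G\|_*$. Hence $\mathcal G$ is uniformly bounded by
$$b_\ell=C2^{jd/2}\omega^\ell h_j^\beta.$$
By the same argument, replacing each $f_l$ by a member of $\mathcal M$ within uniform distance $u\omega/(\ell+1)$ changes $G$ by at most $ub_\ell$. Thus $\mathcal G/b_\ell$ satisfies the hypothesis of Lemma B.1 with $H=C(\ell+1)^{1+d/\alpha}$.

Each $G\in\mathcal G$ lies in the range of $P_i$, so
$$\langle y_i,G\rangle=\sum_{l<i}\pi_{l,i}\big(W_lG(x_l)-\mathbf E_l[W_lG(x_l)]\big).$$
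Using (4.3), Lemma 4.2 and $\pi_{l,i}\rho_l\le2\rho_i$, we have
$$\sum_{l<i}\pi_{l,i}^2\,\mathbf EW_l^2\le C\rho_i^2\sum_{l<k}\eta_l^2\le C\rho_i^2\,2^{jd}/n.\tag{B.5}$$
Lemma B.1 now gives
$$\mathbf E\sup_{f\in\mathcal M}|\langle fA_\ell y_{i_\ell},g_k\rangle|\le C2^{jd}h_j^\beta n^{-\alpha/d}(\ell+1)^C\omega^\ell\rho_{i_\ell}.$$

Sum over $\ell$ and average over the marks. By (B.3), the result is at most
$$C2^{jd}h_j^\beta n^{-\alpha/d}\rho_k\sum_{\ell\ge0}(\ell+1)^C\Big(\frac\omega{1-\theta}\Big)^\ell\le C2^{jd}h_j^\beta n^{-\alpha/d}\rho_k.$$
Adding (B.4), and using $h_j=2^jh_0$, $\alpha<d$ and $n^{-1/d}\le h_0$, proves the lemma. $\square$

## Appendix C: Nonadaptive Exploration

We prove part 3 of Theorem 4.1. Assume $n$ is even. From each consecutive pair of rounds, assign one at random to a pilot sample and the other to a main sample. Let $\bar\mu\in\mathcal M$ be the average of $\mu_k$ over the main sample.

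Partition the contexts into about $n^{1/4}$ equal cubes. For each cube $Q$, the difference
$$\frac2n\sum_{k\in\text{pilot}}a_k1_{\{x_k\in Q\}}-\int_Q\bar\mu\,dD$$
is an average of independent, centered, bounded terms, one for each pair. By Hoeffding's inequality, all these differences are at most $n^{-1/3}$ in absolute value, except with probability at most $1/n$.

Dividing by $D(Q)$ and using the Hölder embedding gives a histogram within $Cn^{-c}$ of $\bar\mu$ in the uniform norm. Let $\hat\mu$ be a nearest point to it in a finite $1/n$-net of $\mathcal M$. Outside the exceptional event, $e=1-\bar\mu/\hat\mu$ satisfies $\|e\|_\infty\le n^{-c_2}$ for a constant $c_2>0$. Also $\|e\|_{\alpha,p}\le C$, by (4.1) and the expansion $1/\hat\mu=\sum_{\ell\ge0}(1-\hat\mu)^\ell$.

Condition on the split and the pilot sample. Put $m=\lceil1/c_2\rceil$ and $P=P^{(h)}$, where $S=h^{-d}\ge n$. Compute $\frac12+\sum_{j<m}U_j$ on the main sample, and clip it to $[0,1]$. With $f_j=(Pe)^j1$, telescoping gives
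$$\sum_{j<m}\langle(1-e)g,f_j\rangle=V-\tfrac12-\langle g,f_m\rangle-\sum_{j<m}\langle(I-P)g,(I-P)(ef_j)\rangle.$$
Here $\|f_m\|\le1/n$. By induction, $\|f_j-e^j\|\le Ch^\alpha$ for $j\le m$, and so $\|(I-P)(ef_j)\|\le Ch^\alpha$. Lemma 3.1 bounds the expected error by
$$C\big(n^{-1}+S^{-\gamma}+n^{-1/2}(S/n)^{m/2}\big).$$
Choose $S$ of order $n^{1+c_3}$, where $c_3=(1-2\gamma)/(m+2\gamma)>0$. The error is then at most $Cn^{-\gamma(1+c_3)}$. $\square$

## Appendix D: Unknown Context Distribution

We prove part 4 of Theorem 4.1. Run Algorithm 1 with $t=\lceil2\ln n\rceil$ and $n_0=c_0n$, for a small constant $c_0\le1/3$. The contexts in the last two thirds of the log are IID and independent of the rounds used by the algorithm. We use them in place of knowledge of $D$.

**Representing the state.** For a cube $Q$ of side $h$, let $\phi$ be the vector of basis polynomials, orthonormal under the uniform distribution on $Q$. Store $s_k$ through the moments $\zeta_Q=h^{-d}\int_Qs_k\phi\,dD$. The moments of $K(\cdot,x)$ are $h^{-d}\phi(x)1_{\{x\in Q\}}$, and passing to a parent cube is a known linear map. Step 2 of the algorithm therefore does not require $D$.

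**Initialization.** Let $s_1$ be the average of $K_1(\cdot,x)$ over the contexts in the middle third. Then $\mathbf Es_1=1$, $\mathbf E\|s_1\|^2\le C$ and $\mathbf E|Z_1-V|\le Cn^{-1/2}$.

In (B.1), $y_i$ gains the term $-\pi_{0,i}P_i(s_1-1)$. Placing these contexts first in the filtration puts this term in the form required by Lemma B.1. It adds at most $C\rho_i^2/n$ to (B.5), so Lemma 4.3 still holds.

**Weights.** On $Q$, we have $s_k=\phi^\top\Sigma^{-1}\zeta_Q$, where $\Sigma=h^{-d}\int_Q\phi\phi^\top dD$ has eigenvalues in $[1/B,B]$. We estimate $\Sigma^{-1}$ without bias, using randomized truncation of a series as in Rhee and Glynn (2015).

Suppose for now that each cube of each stage has an unlimited supply of independent *batches*. A batch is a Poisson sample on $Q$ with intensity $h^{-d}D$. It gives a matrix $\hat\Sigma=\sum_x\phi(x)\phi(x)^\top$ with mean $\Sigma$ and bounded second moment. For a small constant $a>0$, it follows that
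$$\mathbf E(I-a\hat\Sigma)^2\preceq(1-a/B)I.$$

Put $\lambda=1-a/(2B)$. When $x_k\in Q$, draw an independent $\Gamma_k$ with $\mathbf P[\Gamma_k\ge i]=\lambda^i$, take $\Gamma_k$ fresh batches, and set
$$\hat H=a\sum_{i=0}^{\Gamma_k}\lambda^{-i}\prod_{l=1}^i(I-a\hat\Sigma_l),\qquad W_k=a_k\eta_k\,\phi(x_k)^\top\hat H\zeta_Q.$$
For a fixed vector $\zeta$, the $i$th term of $\hat H\zeta$ has root mean square at most $a((1-a/B)/\lambda)^{i/2}|\zeta|$, which is summable. Hence $\mathbf E\hat H=a\sum_i(I-a\Sigma)^i=\Sigma^{-1}$ and $\mathbf E|\hat H\zeta|^2\le C|\zeta|^2$.

Since $|\zeta_Q|^2\le Bh^{-d}\int_Qs_k^2\,dD$, conditions (4.3) hold with a constant $A$. Thus (4.4) bounds the expected error by $C(n/\ln n)^{-\gamma}$.

**Supplying the batches.** The number of batches used by $Q$ is $X_Q=\sum_k\Gamma_k1_{\{x_k\in Q\}}$, summed over the $\tau th^{-d}$ rounds of its stage. The terms are independent and $D(Q)\le Bh^d$. Therefore $\mathbf E\exp(cX_Q)\le\exp(Ct)$ for a small $c$.

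For a constant $C_1$ independent of $c_0$, this gives $\mathbf P[X_Q>C_1t]\le n^{-2}$. There are at most $n$ cubes over all stages. So, except with probability at most $1/n$, it suffices to supply $\lceil C_1t\rceil$ batches to each.

These batches can be obtained by restricting $\lceil C_1t\rceil$ independent Poisson samples of intensity $h_j^{-d}D$ to the cubes of stage $j$. The total number of contexts required is Poisson with mean at most $CN\le Cc_0n$. For small $c_0$, the last third of the log supplies them except with probability $\exp(-cn)$.

Return zero if either supply runs out, and otherwise clip the estimate to $[0,1]$. This adds at most $C/n$ to the expected error. $\square$
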